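\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\bfa}{\boldsymbol{a}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bfh}{\boldsymbol{h}}
\newcommand{\bfq}{\boldsymbol{q}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}

\title{The Inevitability of Stealth Attacks:\\ A Short Proof by Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
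\maketitle

\begin{abstract}
Tyukin, Higham, Bastounis, Woldegeorgis and Gorban proved that one neuron, built around a randomly chosen and imperfectly realised trigger, is likely to escape detection on an unknown validation set. We give a short proof of their theorem, with the same constants. The ball of possible triggers is preserved by an inversion, and after this inversion the condition for escaping detection is linear. One multiplication and the Cauchy--Schwarz inequality therefore replace the spherical geometry of the original argument. The proof needs fewer hypotheses and gives a stronger bound, which is attained for a single validation point. The same inequality also gives a short proof of their bound for attribute-constrained attacks.

{\it Keywords}: stealth attacks, Fisher separability, inversion, concentration of measure
\end{abstract}

\section{Introduction}

The decision of a neural network can be manipulated by tampering with its input \cite{szegedy}, or by tampering with the network. A \emph{stealth attack} \cite{THG} is of the second kind. It changes the response to one trigger input while preserving the responses on a validation set that the attacker never sees.

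The main theorem of Tyukin et al.\ \cite[Theorem~1]{source} bounds the probability that a single neuron achieves this. The attacker draws a point $\bfx$ from a sphere of radius $\delta$ in the normalised latent space, and finds an input whose representation $\bfx'$ lies within $\alpha\delta$ of $\bfx$. A validation point $\bfy$ cannot expose the neuron if
\begin{equation}\label{eq:fisher}
\langle \bfx',\bfy\rangle\le\gamma\|\bfx'\|^2,
\end{equation}
where $\gamma$ is a design parameter. The difficulty is that the distribution of $\bfx'$ is unknown, and that the error $\bfx'-\bfx$ moves both sides of \eqref{eq:fisher}. In \cite{source} its effects on the direction and on the length of $\bfx'$ are estimated separately.

Our observation is that \eqref{eq:fisher} is linear in $\bfx'/\|\bfx'\|^2$, and that a fixed multiple of this vector {\it lies in the same ball around $\bfx$ as $\bfx'$ does}. The error is then handled by one application of the Cauchy--Schwarz inequality, and nothing is lost in doing so.

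Section~\ref{sec:stealth} describes the problem and earlier work. In Section~\ref{sec:bounds}, Algorithm~\ref{alg:attack} and Theorem~\ref{thm:main} cover both the main theorem of \cite{source} and its targeted version \cite[Theorem~2]{source}. Theorem~\ref{thm:collapse} is a second application of the idea, to attacks confined to a subspace; it is not needed for Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\section{Stealth attacks}\label{sec:stealth}

\subsection{General framework}

We use the model of \cite{source}. A system is a composition $F\circ\Phi$ of a feature map $\Phi:\mathcal U\to\Real^n$, $n\ge2$, and a decision map $F:\Real^n\to\Real$. The attacker replaces $F$ by $F+\mathfrak A$, where
\[
\mathfrak A(\cdot)=D\,g(\langle\cdot,\bfw\rangle-b)
\]
and $g$ is the ReLU, $g(t)=\max\{t,0\}$, or the sigmoid, $g(t)=1/(1+e^{-t})$. The proofs use only that $g$ is nonnegative and nondecreasing. We write $\mathbb B_n(\bfa,r)$ and $\mathbb S_{n-1}(\bfa,r)$ for the closed Euclidean ball and the sphere with centre $\bfa$ and radius $r$.

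\subsection{Formal definition of stealth attacks}

\begin{prob}[$\varepsilon$-$\Delta$ stealth attack \cite{source}]\normalfont
Let $\varepsilon\ge0$ and $\Delta>0$, and let $\mathcal V\subset\mathcal U$ have at most $M$ elements. Without access to $\mathcal V$, find a neuron $\mathfrak A$ and a trigger $\bfu'\in\mathcal U$ with
\[
|\mathfrak A(\Phi(\bfu'))|\ge\Delta
\qquad\mbox{and}\qquad
|\mathfrak A(\Phi(\bfu))|\le\varepsilon\ \mbox{ for all }\bfu\in\mathcal V .
\]
An attack with these two properties is called \emph{successful}.
\end{prob}

\subsection{Related work}

{\it Stealth attacks.} The neuron used below, and the reduction of its success to \eqref{eq:fisher}, are due to Tyukin, Higham and Gorban \cite{THG}, who treated exact triggers drawn from a ball. Sampling from a sphere and allowing an error come from \cite{source}. That paper contains the only earlier proof of its main theorem that we know of. We keep its union bound and its estimate of the area of a spherical cap. Sutton et al.\ \cite{sutton} later studied attacks on language models and obtained bounds of a different form, in terms of an intrinsic dimension.

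{\it Stochastic separation.} Inequality \eqref{eq:fisher} is known as Fisher separability; see \cite{GT,GGT} and, for a recent account, \cite{oneshot}. The closest precedent for our argument is the observation of Gorban et al.\ \cite[Section~2]{correction} that the points $\bfx'$ violating \eqref{eq:fisher} form an ``excluded ball''. Inversion turns that ball into the half-space we use. Separation of balls and ellipsoids with random centres is studied in \cite{granules}. The proof of Theorem~\ref{thm:collapse} encloses a cap in a smaller ball, as is done in \cite{GT,source}.

{\it Inversion.} It is classical that inversion preserves every sphere orthogonal to the sphere of inversion; see \cite[Chapter~5]{CG} for the planar case. We verify the instance we need directly. Our contribution is its application to inexact triggers.

\section{Stealth attack algorithms and their success bounds}\label{sec:bounds}

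As in \cite{source}, the attacker needs to know roughly where the validation data lie, and must be able to approximate prescribed latent vectors.

\begin{assume}[Location of the validation data]\label{assume:ball}
The attacker knows $\bfa\in\Real^n$ and $R>0$ with $\Phi(\mathcal V)\subset\mathbb B_n(\bfa,R)$.
\end{assume}

\begin{definition}[Input reachability]
A set $\mathcal S\subset\Real^n$ is $\upsilon$-input reachable for $\Phi$ if each of its points is at distance at most $\upsilon$ from some point of $\Phi(\mathcal U)$.
\end{definition}

The normalised representation of an input is denoted by
\[
\bfy(\bfu)=(\Phi(\bfu)-\bfa)/R .
\]
In spherical coordinates, the angle between a fixed direction and a uniform point on a sphere centred at the origin of $\Real^n$ has density
\[
f_n(\theta)=\frac{\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n-1}2)}\sin^{n-2}\theta,\qquad 0\le\theta\le\pi .
\]
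Thus the cosine of this angle exceeds $t\in[-1,1]$ with probability
\[
Q_n(t)=\int_0^{\arccos t}f_n(\theta)\,d\theta .
\]

\subsection{Target-agnostic and target-specific attacks}

Algorithm~\ref{alg:attack} is Algorithm~1 of \cite{source} when $\bfa=0$. It is Algorithm~2 of \cite{source} when $\bfa=\Phi(\bfu^\ast)$ for a target input $\bfu^\ast$. Any search routine may be used in step~2, and $\bfx'\neq0$ because $\alpha<1$. In step~3 one can take $\kappa=1$ and $D$ large for the ReLU. For the sigmoid, which requires $\varepsilon>0$, one can take $D=2\Delta$ and $\kappa$ large.

\begin{algorithm}[ht]
\caption{The single-neuron attack of \cite{source}}\label{alg:attack}
\underline{Input}: $\gamma\in(0,1)$, $\delta\in(0,1]$, $\alpha\in[0,1)$, and $\varepsilon,\Delta,g,\bfa,R$.
\begin{algorithmic}[1]
\State Sample $\bfx$ uniformly from $\mathbb S_{n-1}(0,\delta)$.
\State Find $\bfu'\in\mathcal U$ for which $\bfx'=\bfy(\bfu')$ satisfies $\|\bfx'-\bfx\|\le\alpha\delta$.
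\State Choose $\kappa,D>0$ with $Dg(-\mu)\le\varepsilon$ and $Dg(\mu)\ge\Delta$, where $\mu=\frac12\kappa(1-\gamma)\|\bfx'\|^2$.
\State Put $\bfw=\kappa\bfx'/R$ and $b=\frac12\kappa(1+\gamma)\|\bfx'\|^2+\langle\bfa,\bfw\rangle$.
\end{algorithmic}
\underline{Output}: the trigger $\bfu'$ and the neuron $\mathfrak A(\cdot)=Dg(\langle\cdot,\bfw\rangle-b)$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assume:ball} holds, that $\gamma\in(0,1)$, $\delta\in(0,1]$, $\alpha\in[0,1)$, and that $\mathbb S_{n-1}(\bfa,R\delta)$ is $\alpha\delta R$-input reachable for $\Phi$. Then the success probability $P_a$ of Algorithm~\ref{alg:attack} satisfies
\begin{equation}\label{eq:new}
P_a\ge1-MQ_n(\psi),\qquad \psi:=\gamma\delta(1-\alpha^2)-\alpha .
\end{equation}
If also $\gamma(1-\alpha)\delta>\alpha$, then
\[
\varphi:=\cos\left(\arccos(\gamma(1-\alpha)\delta)+\arccos\sqrt{1-\alpha^2}\right)
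\]
satisfies $0<\varphi\le\psi$, and
\begin{equation}\label{eq:old}
P_a\ \ge\ 1-MQ_n(\varphi)\ \ge\ 1-\frac{M}{2\sqrt\pi}\,\frac{\Gamma(\frac n2)}{\Gamma(\frac{n+1}2)}\,\frac{(1-\varphi^2)^{\frac{n-1}2}}{\varphi}.
\end{equation}
\end{theorem}

The positivity of $\varphi$ and the two bounds in \eqref{eq:old} are the full conclusions of Theorems~1 and~2 of \cite{source}, for $\bfa=0$ and $\bfa=\Phi(\bfu^\ast)$ respectively. The further hypothesis $(1+\alpha)\delta\le1$ made there is not needed. Bound \eqref{eq:new} is strictly stronger whenever $\alpha>0$.

\begin{remark}[What the proof avoids]\normalfont
The argument in \cite{source} introduces two extremal angles over the ball of possible errors. It evaluates one of them by a tangency construction and relates them through the triangle inequality on the sphere. This produces a cap whose radius depends on the random length $\|\bfx'\|$, which must be bounded in turn. All these steps are replaced by \eqref{eq:ball} and \eqref{eq:key} in the Appendix. The addition formula for the cosine enters only afterwards, to recover the weaker constant $\varphi$.
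\end{remark}

\begin{remark}[Sharpness]\normalfont
For $M=1$, equality holds in \eqref{eq:new} for a suitable system and search routine, whatever the values of $n,\gamma,\delta,\alpha$ (Section~\ref{sec:examples}). Hence $\psi$ cannot be replaced by a larger function of these parameters.
\end{remark}

\subsection{Attribute-constrained attacks}

Now let the validation set be random, and let the attacker work in a subspace $H\subset\Real^n$ of dimension $n_p\ge2$. The \emph{constrained attack} with target $\bfu^\ast$ is Algorithm~\ref{alg:attack} with $\bfa=\Phi(\bfu^\ast)$, with $\bfx$ uniform on $H\cap\mathbb S_{n-1}(0,\delta)$, and with step~2 assumed to return a trigger for which $\bfx'\in H$.

\begin{assume}[Data model of \cite{source}]\label{assume:random}
The validation inputs $\bfu_1,\dots,\bfu_M$ are drawn independently of the attacker's choices. For some $\bfc\in\Real^n$, the ball $\mathbb B_n(\bfc,R/2)$ contains $\Phi(\bfu^\ast)$ and, almost surely, every $\Phi(\bfu_i)$. For some $C\ge1$,
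\[
P\big(\Phi(\bfu_i)\in\mathbb B_n(\xi,r)\big)\le C(2r/R)^n
\]
for all $i$, all $\xi\in\mathbb B_n(\bfc,R/2)$ and all $r\in(0,R/2]$.
\end{assume}

\begin{theorem}\label{thm:collapse}
Under Assumption~\ref{assume:random}, put $s=\gamma(1-\alpha)\delta$, $\beta=\arccos\sqrt{1-\alpha^2}$ and $\tau=\sqrt{1-(MC)^{-2/n}}$, and suppose that $2s\ge\tau$. Define
\[
\theta^\ast=\arccos(\min\{1,2s-\tau\})+\beta,\qquad
\rho(\theta)=\min\big\{1,\,2s-\max\{0,\cos(\theta-\beta)\}\big\}.
\]
Then $\theta^\ast\in[0,\pi]$, $\rho$ takes values in $[0,1]$ on $[\theta^\ast,\pi]$, and the constrained attack succeeds with probability at least
\begin{equation}\label{eq:collapse}
\int_{\theta^\ast}^{\pi}\Big(1-MC\big(1-\rho(\theta)^2\big)^{n/2}\Big)f_{n_p}(\theta)\,d\theta .
\end{equation}
\end{theorem}

Since $f_{n_p}$ integrates to one, \eqref{eq:collapse} equals the bound of \cite[Theorem~3]{source}.

\begin{remark}[The trigger must stay in the subspace]\normalfont
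The condition $\bfx'\in H$ is used in Step~2 of the proof of \cite[Theorem~3]{source}, although Algorithm~3 there does not list it. Section~\ref{sec:examples} shows that it cannot be omitted. This point does not affect Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

After inversion, an inexact trigger is no harder to analyse than an exact one. A relative error $\alpha$ lowers the threshold of the relevant spherical cap from $\gamma\delta$ to $\gamma\delta(1-\alpha^2)-\alpha$, and this is the true cost in the worst case. For larger validation sets the caps may overlap, and we make no claim that the union bound is then optimal.

\appendix

\section{Appendix. Proofs of theorems and examples}

\subsection{Proof of Theorem~\ref{thm:main}}

{\it Part 1. Inversion.} Put $p=(1-\alpha^2)\delta^2>0$ and $\bfz=p\,\bfx'/\|\bfx'\|^2$. Since $\|\bfx\|=\delta$, the condition $\|\bfx'-\bfx\|\le\alpha\delta$ is equivalent to
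\begin{equation}\label{eq:ball}
\|\bfx'\|^2-2\langle\bfx',\bfx\rangle+p\le0 .
\end{equation}
Multiplying by $p/\|\bfx'\|^2$ gives $p-2\langle\bfz,\bfx\rangle+\|\bfz\|^2\le0$, which is \eqref{eq:ball} with $\bfz$ in place of $\bfx'$. Hence $\|\bfz-\bfx\|\le\alpha\delta$, and by Cauchy--Schwarz
\begin{equation}\label{eq:key}
\frac{\langle\bfx',\bfy\rangle}{\|\bfx'\|^2}=\frac{\langle\bfz,\bfy\rangle}{p}\le\frac{\langle\bfx,\bfy\rangle+\alpha\delta\|\bfy\|}{(1-\alpha^2)\delta^2}
\qquad\mbox{for all }\bfy\in\Real^n .
\end{equation}

{\it Part 2. Probability of success.} On an input $\bfu$, the argument of $g$ is
\[
\langle\Phi(\bfu),\bfw\rangle-b=\kappa\Big(\langle\bfx',\bfy(\bfu)\rangle-\tfrac{1+\gamma}2\|\bfx'\|^2\Big).
\]
It equals $\mu$ at the trigger, and it is at most $-\mu$ when $\bfy(\bfu)$ satisfies \eqref{eq:fisher}. By step~3 of the algorithm, the attack therefore succeeds if \eqref{eq:fisher} holds for all $\bfy=\bfy(\bfu)$, $\bfu\in\mathcal V$.

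Fix such a $\bfy$, so that $\|\bfy\|\le1$. If $\langle\bfx,\bfy\rangle\le\psi\delta\|\bfy\|$, then the right-hand side of \eqref{eq:key} is at most $\gamma\|\bfy\|\le\gamma$, and \eqref{eq:fisher} holds. The opposite event has probability $Q_n(\psi)$, or zero if $\bfy=0$. A union bound over $\mathcal V$ proves \eqref{eq:new}.

{\it Part 3. Recovering the constants in \eqref{eq:old}.} For $t\in[0,1]$,
\begin{equation}\label{eq:compare}
\cos\big(\arccos t+\arccos\sqrt{1-\alpha^2}\big)=t\sqrt{1-\alpha^2}-\alpha\sqrt{1-t^2}\le t-\alpha(1-t).
\end{equation}
At $t=\gamma(1-\alpha)\delta$ this reads $\varphi\le\psi$, and the middle expression is positive when $t>\alpha$. Finally, as in \cite{source}, we insert the factor $\cos\theta/\varphi\ge1$:
\[
Q_n(\psi)\le Q_n(\varphi)\le\int_0^{\arccos\varphi}\frac{\cos\theta}{\varphi}f_n(\theta)\,d\theta
=\frac{\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n-1}2)}\,\frac{(1-\varphi^2)^{\frac{n-1}2}}{(n-1)\varphi}.
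\]
Since $(n-1)\Gamma(\frac{n-1}2)=2\Gamma(\frac{n+1}2)$, this proves \eqref{eq:old}. $\square$

\subsection{Proof of Theorem~\ref{thm:collapse}}

Both summands of $\theta^\ast$ lie in $[0,\pi/2]$, so $\theta^\ast\in[0,\pi]$. For $\theta\in[\theta^\ast,\pi]$ put $t=\max\{0,\cos(\theta-\beta)\}$ and $\rho=\rho(\theta)$. Then $t\le2s-\tau$, so $0\le\rho\le1$, and $t+\rho\le2s$. Also $\arccos t+\beta\le\theta\le\pi$, so \eqref{eq:compare} gives
\begin{equation}\label{eq:theta}
\cos\theta+\alpha\le(1+\alpha)t .
\end{equation}

Following \cite{source}, we split off the centre of the data. Write $2\bfy(\bfu_i)=\bfq+\bfv_i$, where $\bfq=2(\bfc-\bfa)/R$ and $\bfv_i=2(\Phi(\bfu_i)-\bfc)/R$ lie in the unit ball almost surely. The orthogonal projection of $\bfq$ onto $H$ is $\lambda\bfe$ for a unit vector $\bfe\in H$ and some $\lambda\in[0,1]$. The angle $\theta$ between $\bfx$ and $\bfe$ has density $f_{n_p}$.

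Condition on the attacker's choices, and suppose that $\theta\ge\theta^\ast$. Put $\bfh=\bfx'/\|\bfx'\|$. If $\langle\bfh,\bfv_i\rangle\le\rho$, then $\bfx'\in H$, \eqref{eq:key}, \eqref{eq:theta} and $\|\bfx'\|\ge(1-\alpha)\delta$ give
\[
\frac{2\langle\bfx',\bfy(\bfu_i)\rangle}{\|\bfx'\|^2}
=\lambda\frac{\langle\bfx',\bfe\rangle}{\|\bfx'\|^2}+\frac{\langle\bfh,\bfv_i\rangle}{\|\bfx'\|}
\le\frac{t+\rho}{(1-\alpha)\delta}\le2\gamma ,
\]
which is \eqref{eq:fisher}. So the attack can fail only if $\langle\bfh,\bfv_i\rangle>\rho$ for some $i$. For $\rho=1$ this event has probability zero. For $\rho<1$ it implies $\|\bfv_i-\rho\bfh\|^2\le1-\rho^2$, which for each $i$ has probability at most $C(1-\rho^2)^{n/2}$ by Assumption~\ref{assume:random}. Summing over $i$ and integrating over $\theta\in[\theta^\ast,\pi]$ proves \eqref{eq:collapse}. $\square$

\subsection{Limits of the bounds}\label{sec:examples}

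In both examples $\mathcal U=\Real^n$, $\Phi$ is the identity, $\bfa=0$ and $R=M=1$.

{\it Equality in \eqref{eq:new}.} Fix a unit vector $\bfy$ and let $\mathcal V=\{\bfy\}$. Suppose that the search returns $\bfx'=p\,\bfz/\|\bfz\|^2$, where $\bfz=\bfx+\alpha\delta\bfy$ and $p=(1-\alpha^2)\delta^2$. Part~1 above, applied to $\bfz$, shows that $\|\bfx'-\bfx\|\le\alpha\delta$. Since $\bfz=p\,\bfx'/\|\bfx'\|^2$, equality holds in \eqref{eq:key}. Let $g$ be the sigmoid and $\varepsilon>0$. Choose $\kappa$ with $e^\mu\ge\Delta/\varepsilon$ and put $D=\varepsilon/g(-\mu)$; step~3 is satisfied because $g(\mu)=e^\mu g(-\mu)$. As $g$ is strictly increasing, the attack succeeds exactly when \eqref{eq:fisher} holds, that is, when $\langle\bfx,\bfy\rangle\le\psi\delta$. Hence $P_a=1-Q_n(\psi)$.

{\it Failure of \eqref{eq:collapse} when $\bfx'\notin H$.} Let $\bfe_1,\bfe_2,\bfe_3$ be orthonormal, $H=\mathrm{span}\{\bfe_1,\bfe_2\}$, $\bfu^\ast=0$ and $\bfc=\bfe_3/2$. Let $\bfu_1$ be uniform in $\mathbb B_n(\bfc,1/2)$, so that $C=1$ and $\tau=0$. Take $\delta=1/5$, $\alpha=3/5$, any fixed $\gamma\in(0,1)$, and $\bfx'=\bfx+\bfe_3/10$. Then $\|\bfx'-\bfx\|<\alpha\delta$. Given $\bfx$, the variable $\langle\bfx',\bfu_1\rangle$ has mean $1/20=\|\bfx'\|^2$ and variance at most $1/(80n)$. By Chebyshev's inequality, a ReLU attack with $\varepsilon=0$ succeeds with probability tending to $0$ as $n\to\infty$. However, $\theta^\ast<3\pi/4$ and $\rho>0$ on $(\theta^\ast,\pi]$, and neither depends on $n$. So \eqref{eq:collapse} tends to $1-\theta^\ast/\pi>1/4$.

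\end{document}
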